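# Hypervolume Forces Tchebycheff: A Classification of Pareto Set Learning Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto set learning can be read as hypervolume maximization because the hypervolume is an average of optimal Tchebycheff values along polar rays. We ask which other training objectives admit this reading. We prove that a continuous random scalarization has the hypervolume as its expected maximum if and only if it is a Tchebycheff function along a random chain, with the chains covering the objective box uniformly. Linear programs alone force this form. If the expected maximum need only be a function of the hypervolume $p$, the possible normalized functions are exactly the mixtures of $1-(1-p)^k$, and no such scalarization is smooth or concave. We then optimize over all scalarizations for $m$ objectives. The least Lipschitz constant of an exact one is $m$, attained by parallel rays. The least bias under $\kappa$-Lipschitz gradients is $\Theta(\min\{1,m^2/\kappa\})$. The least worst-case variance is $1/4-\Theta(m^{-1/2})$, and a Gaussian scalarization achieves this order.

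## 1 Introduction

A multiobjective problem usually has a continuum of optimal tradeoffs. Pareto set learning (PSL) represents them by a single model, which receives a random preference and is trained to optimize the corresponding scalarized objective.

Zhang, Lin, Xue, Chen and Zhang [1] gave this procedure a geometric meaning: for a suitable scalarization, the best training value is the hypervolume of the Pareto front. They proposed two versions. PSL-HV1 uses rays from the reference point, and PSL-HV2 uses rays from the ideal point.

Both have drawbacks. The generalization bound for PSL-HV1 is exponential in $m$ and needs a margin between the front and the reference point. PSL-HV2 is concave in the objective vector, but it needs an assumption on the front and its gradients explode [1, Remark 5]. Both are nonsmooth at the solutions that the model should output. Since two formulas exist, one may hope for a third without these defects.

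*Which scalarizations turn PSL into hypervolume maximization, and how well behaved can they be?*

Our contributions are the following.

1. We classify the scalarizations that reproduce the hypervolume (Theorem 1) and the functions of the hypervolume that can be reproduced (Theorem 2). Nonsmoothness and nonconcavity are unavoidable.
2. We show that exploding gradients and the exponential factor are avoidable, and we find the optimal Lipschitz constant (Theorem 3).
3. We determine the price of smoothness up to an absolute constant (Theorem 4). We also give a scalarization whose worst-case variance profile cannot be improved (Theorem 5).

## 2 Related works

**Hypervolume as an expected maximum.** The polar formula is due to Shang et al. [2], Deng and Zhang [3], and Golovin and Zhang [4]. Its Lipschitz properties are used in [1, 5]. Tu et al. [6] study general expected maxima under the name of R2 utilities, with the polar formula as an example. Emmerich [7] shows that the standard R2 improvement is not a weighted hypervolume. Lin et al. [8] smooth the Tchebycheff function for gradient-based optimization. To our knowledge, no earlier work gives a converse to the polar formula, or sharp Lipschitz, bias or variance bounds over all scalarizations.

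**Random sets and chains.** We use the standard link between expected maxima and random closed sets [9, 10]. Our use of quasi-concavity follows Matheron's observation that convex random sets have additive hitting functionals [9]. Theorem 2 is an analogue, for dominated regions, of Kallenberg's description of symmetric point processes [11]. Parallel rays underlie the Pascoletti–Serafini scalarization [12], and the corresponding projection of the cube appears in [13]. Elvey Price and Park [14] split Gaussian quantile coordinates into a diagonal part and its complement to find the limit shape of random antichains. We use the same coordinates to control variance.

## 3 Background

Let $f_1,\dots,f_m$ be minimized, with $m\ge2$ and a reference point $r$ bounding them from above. We use the gains $y_i=(r_i-f_i(x))/(r_i-y_i^{\rm ideal})$. Thus $y\in Q=[0,1]^m$ is maximized, the reference point is $\mathbf 0$, and the ideal point is $\mathbf 1$.

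We write $\preceq$ for the coordinatewise order and $[\mathbf 0,y]$ for the box below $y$. A **chain** is a set totally ordered by $\preceq$. Lebesgue measure on $Q$ is $\Lambda$, and $Z$ is a uniform point of $Q$. For a nonempty compact $A\subseteq Q$, put ${\downarrow}A=\bigcup_{y\in A}[\mathbf 0,y]$. The **hypervolume** is $\mathcal H(A)=\Lambda({\downarrow}A)$.

**Definition 1.** *A scalarization is a random continuous function $s=s_\omega:Q\to\mathbb R$ with $\mathbb E\max_Q|s|<\infty$. Put*
$$S(A)=\max_{y\in A}s(y),\qquad \mathcal V(A)=\mathbb E\,S(A).$$
*We call $s$ **exact** if $\mathcal V=\mathcal H$. We call it **equivalent** if $\mathcal V=\psi\circ\mathcal H$ for a nonconstant link function $\psi$. We add "on polytopes" if the identity is required only for convex polytopes, including points and segments.*

Here $\omega$ is the preference. A model $\omega\mapsto y(\omega)\in A$ has training objective $\mathbb E\,s_\omega(y(\omega))$, and $\mathcal V(A)$ is its supremum over models. Polytopes are the attainable sets of bounded multiobjective linear programs.

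Suppose $s$ is equivalent on polytopes. Since $\{y\}$ and $[\mathbf 0,y]$ have equal hypervolume, $s(y)=S([\mathbf 0,y])$ almost surely (a.s.) for all rational $y$. By continuity, $s$ is a.s. nondecreasing. After subtracting $s(\mathbf 0)$ and dividing by a positive constant, $s$ is **normalized**: it is nondecreasing, $s(\mathbf 0)=0$, and $\mathbb Es(\mathbf 1)=1$. An exact $s$ needs only the subtraction.

**Lemma 1** (Level sets). *Let $s$ be normalized, and let $\nu$ be the measure $\Pr\otimes\,dt$ on $\{(\omega,t):0<t<s_\omega(\mathbf 1)\}$. Then $\nu$ is a probability measure, and $U=\{y:s_\omega(y)\ge t\}$ satisfies*
$$\mathcal V(A)=\nu(U\cap A\neq\emptyset).\tag{1}$$

*Proof.* The set $U$ meets $A$ exactly when $t\le S(A)$. Integrate over $t$ and $\omega$. The total mass is $\mathbb Es(\mathbf 1)=1$. □

## 4 Classification of Hypervolume Scalarizations

### 4.1 Exact Scalarizations

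Let $g_i(a)$ be the value of $s$ at the point with $i$-th coordinate $a$ and all other coordinates $1$.

**Theorem 1.** *For a normalized scalarization $s$, the following conditions imply one another.*

① *$s$ is exact.*

② *$s$ is exact on polytopes.*

③ *A.s. $s(y)=\min_i g_i(y_i)$ for all $y$, and $\mathbb Es(y)=\prod_iy_i$.*

④ *A.s. $s(y)=\mu([\mathbf 0,y])$ for all $y$, where $\mu$ is a random finite measure supported on a chain and $\mathbb E\mu=\Lambda$.*

⑤ *$s$ is a.s. quasi-concave and is equivalent on polytopes.*

*Proof.* ①⇒② is immediate.

②⇒③. Define
$$q_i=\min_{y\in U}y_i=\min\{a:g_i(a)\ge t\},\qquad \sigma=\min_{y\in U}\sum_i y_i.$$
Apply (1) to the polytopes $\{y\in Q:y_i\le a\}$ and $\{y\in Q:\sum_iy_i\le a\}$. It shows that, under $\nu$, $q_i$ has the law of $Z_i$ and $\sigma$ has the law of $\sum_iZ_i$. Hence
$$\int\Big(\sigma-\sum_iq_i\Big)d\nu=\frac m2-\frac m2=0.\tag{2}$$
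The integrand is nonnegative, so it vanishes $\nu$-almost everywhere. A point of $U$ attaining $\sigma$ lies above $q$ and has the same coordinate sum. Therefore $q\in U$ almost everywhere.

Monotonicity gives $s(y)\le\min_ig_i(y_i)$. If this is strict for some $y$, then every $t$ strictly between the two values has $q\preceq y$ and $y\notin U$, so $q\notin U$. By Fubini's theorem, such $\omega$ form a null set. Finally, $\mathbb Es(y)=\mathcal H(\{y\})=\prod_iy_i$.

③⇒④. Now $y\in U$ exactly when $q\preceq y$. The map $t\mapsto q(\omega,t)$ is nondecreasing, so the closure of its image is a chain. Let $\mu$ be the image of Lebesgue measure on $(0,s(\mathbf 1))$ under this map. Then $\mu([\mathbf 0,y])=s(y)$. The measure $\mathbb E\mu$ has distribution function $\prod_iy_i$, so it equals $\Lambda$.

④⇒①. The part of the support of $\mu$ in ${\downarrow}A$ is a compact chain. If it is nonempty, it has a largest point, which lies below some $a\in A$. In either case $\mu({\downarrow}A)=\max_{a\in A}\mu([\mathbf 0,a])=S(A)$. Take expectations.

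Conditions ① and ③ give ⑤, since the level sets are boxes.

⑤⇒②. The link $\psi(p)=\mathbb Eg_1(p)$ is continuous, with $\psi(0)=0$ and $\psi(1)=1$. For $0<\epsilon<\min\{u,1-u\}$, let $b=(u,u,1,\dots,1)$, and let $A_\pm$ be the segments from $b$ to $b\pm\epsilon(e_1-e_2)$. By quasi-concavity, $s$ exceeds $s(b)$ on at most one of them. Thus
$$S(A_+\cup A_-)+s(b)=S(A_+)+S(A_-).$$
The union is a segment. With $p=u^2$ and $\delta=u\epsilon-\epsilon^2/2$, we have $\mathcal H(A_\pm)=p+\delta$ and $\mathcal H(A_+\cup A_-)=p+2\delta$. Taking expectations gives
$$\psi(p+2\delta)+\psi(p)=2\psi(p+\delta).$$
This holds for all small $\delta>0$, uniformly for $p$ in compact subintervals of $(0,1)$. So $\psi$ is affine along arbitrarily fine grids, and continuity gives $\psi(p)=p$. □

**Remark 1.** Two properties of PSL-HV1 stressed in [1] are its link to the hypervolume and its quasi-concavity. Theorem 1 is a converse: these properties force the Tchebycheff form $\min_ig_i(y_i)$. They force it even on linear programs, where weighted sums already support every Pareto point.

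### 4.2 Three Families of Chains

**Polar rays.** PSL-HV1 uses
$$s^{\rm pol}(y)=c_m\min_i(y_i/\lambda_i)^m,\qquad c_m=\frac{\pi^{m/2}}{2^m\Gamma(m/2+1)}.$$
Here $\lambda$ must be uniform on the positive unit sphere, as in [4]. For $m\ge3$ this differs from the uniform angles written in [1].

We call an exact scalarization **polar** if its chain a.s. lies on a line through a fixed pole, either $\mathbf 0$ or $\mathbf 1$. This covers every reweighting of $s^{\rm pol}$. It also covers PSL-HV2 once its rays are cut off at the boundary of $Q$.

**Parallel rays.** Choose an index $j$ uniformly, put $u_j=0$, and let the other $u_i$ be independent and uniform on $[0,1]$. Define
$$s^{\rm par}(y)=m\min_i(y_i-u_i)_+.\tag{3}$$
This is exact by ③, because
$$\mathbb Es^{\rm par}(y)=\int_0^{\min_iy_i}\sum_j\prod_{i\ne j}(y_i-t)\,dt=\prod_iy_i.$$

**Gaussian chains.** Let $G\sim N(0,I_m)$ have coordinate mean $\bar G$, and let $\Phi$ be the standard normal distribution function. Define
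$$s^{\rm G}(y)=\min_i\Phi\Big(\sqrt m\,\big(\Phi^{-1}(y_i)-G_i+\bar G\big)\Big)\in[0,1].\tag{4}$$
The variable $\sqrt m\,\bar G$ is standard normal and independent of $G-\bar G\mathbf 1$. Therefore
$$s^{\rm G}(y)=\Pr\big(\Phi(G_i)\le y_i\text{ for all }i\ \big|\ G-\bar G\mathbf 1\big).$$
Its mean is $\prod_iy_i$, so it is exact by ③.

### 4.3 Equivalent Scalarizations

Without quasi-concavity, other links occur. They arise from level sets with several corners.

**Theorem 2.** *A function $\psi$ is the link of a normalized equivalent scalarization if and only if*
$$\psi(p)=\sum_{k\ge1}\alpha_k\big(1-(1-p)^k\big),\qquad \alpha_k\ge0,\quad\sum_k\alpha_k=1.\tag{5}$$
*In that case the law of $U$ under $\nu$ is that of $\bigcup_{j=1}^K[Z^{(j)},\mathbf 1]$, where $\Pr(K=k)=\alpha_k$, the $Z^{(j)}$ are uniform on $Q$, and all these variables are independent.*

The proof is in Appendix A.1. For example, the binomial series shows that $\mathcal H^{1/m}$ is attainable. On single points this is the geometric mean, which is concave and is smooth inside $Q$. The scalarization cannot inherit either property.

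**Corollary 1.** *Let $s$ be normalized and equivalent. ①: $s$ is not a.s. concave. ②: For $\nu$-almost every $(\omega,t)$, there is an interior point $z$ with $s_\omega(z)=t$ at which $s_\omega$ is not differentiable.*

*Proof.* ①: A concave $s$ would be exact by Theorem 1. Its mean $\prod_iy_i$ would then be concave, which is false.

②: By Theorem 2, for almost every $(\omega,t)$ a point $z\in U$ attaining $\sigma(t)$ is interior, and $U$ agrees near $z$ with $[z,\mathbf 1]$. Continuity gives $s(z)=t$.

Suppose $s$ is differentiable at $z$. For $i\ne j$, $\epsilon>0$ and small $h>0$, the point $z+h(e_i-\epsilon e_j)$ is outside $U$. Thus $0\le\partial_is(z)\le\epsilon\,\partial_js(z)$, and so $\nabla s(z)=0$. It follows that $\epsilon_h=t-s(z-h\mathbf 1)$ is positive and $o(h)$, while $\sigma(t)-\sigma(t-\epsilon_h)\ge mh$. The monotone function $\sigma$ therefore has no finite derivative at $t$. This happens only for a null set of $t$. □

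Part ① explains why the concave objective PSL-HV2 needs an assumption on the front.

## 5 Optimal Guarantees over All Scalarizations

### 5.1 The Lipschitz Constant

Let $L(s)\in[0,\infty]$ be the Euclidean Lipschitz constant of $s$ on $Q$.

**Theorem 3.** *Every exact scalarization has $\mathbb EL(s)\ge m$, and $L(s^{\rm par})=m$ a.s. Every polar scalarization has $\mathbb EL(s)=\infty$.*

*Proof.* Normalize $s$. Each $g_i$ is a restriction of $s$ to an edge of $Q$, so it is $L(s)$-Lipschitz. By Theorem 1,
$$s(\mathbf 1)-s((1-\epsilon)\mathbf 1)=\max_i\big(g_i(1)-g_i(1-\epsilon)\big)\le\epsilon L(s).$$
The left side has mean $1-(1-\epsilon)^m$. Letting $\epsilon\to0$ gives $\mathbb EL(s)\ge m$. The claim for $s^{\rm par}$ follows from (3).

Now let the pole be $\mathbf 0$. When $\mu\ne0$, scale the direction $\lambda$ of its line so that $\|\lambda\|_\infty=1$. Then $\mu(Q)=g_1(\lambda_1)-g_1(0)\le\lambda_1L(s)$, and $\lambda_1=z_1/\|z\|_\infty$ for $\mu$-almost every $z$. Hence
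$$\mathbb EL(s)\ge\mathbb E\int\frac{\|z\|_\infty}{z_1}\,d\mu(z)=\int_Q\frac{\|z\|_\infty}{z_1}\,dz=\infty.$$
For the pole $\mathbf 1$, reflect $\mu$ by $z\mapsto\mathbf 1-z$. This preserves the Lipschitz constant of $g_1$. □

**Remark 2** (On generalization). The proof of [1, Theorem 1] uses the scalarization through its range and its Lipschitz constant. At unit scale and with margin $b$, the bounds used there are $c_mm^{m/2}$ and $c_mm^{m/2}\cdot m/b$, where $c_mm^{m/2}\sim(\pi e/2)^{m/2}/\sqrt{\pi m}$. With (3), and $u$ as the network input, both are replaced by $m$. No margin is needed, and each sample still differentiates at most one objective.

### 5.2 The Price of Smoothness

Call $s$ **$\kappa$-smooth** if a.s. it is differentiable on $Q$ with a $\kappa$-Lipschitz gradient in the Euclidean norm. No monotonicity or concavity is assumed.

**Theorem 4.** *For all $m\ge2$ and $\kappa>0$,*
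$$\frac1{40000}\min\Big\{1,\frac{m^2}\kappa\Big\}\ \le\ \inf_{s\ \kappa\text{-smooth}}\ \sup_A|\mathcal V(A)-\mathcal H(A)|\ \le\ \min\Big\{1,\frac{m^2}\kappa\Big\}.$$
*The lower bound holds even when $A$ ranges only over polytopes.*

**Remark 3.** A bound on how well a smooth function approximates a minimum would not prove this. The scalarization need not be close to any given Tchebycheff function, and errors of opposite signs may cancel across preferences. The proof in Appendix A.2 uses the defect in (2), which is nonnegative and so cannot cancel.

### 5.3 The Variance

An average over $N$ independent preferences estimates $\mathcal H(A)$ with mean squared error $\operatorname{Var}S(A)/N$. For exact $s$, define the **variance profile**
$$v_s(p)=\sup\{\operatorname{Var}S(A):\mathcal H(A)=p\}.$$
We do not normalize $s$ here, so any mean-zero random constant may be added as a control variate.

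**Theorem 5.** ① *The profile of $s^{\rm G}$ is*
$$v_{\rm G}(p)=\frac1{2\pi}\int_0^{1-1/m}\exp\Big(-\frac{\Phi^{-1}(p)^2}{1+\rho}\Big)\frac{d\rho}{\sqrt{1-\rho^2}}.\tag{6}$$
*Its maximum is $\frac1{2\pi}\arcsin(1-\frac1m)\le\frac14-\frac1{\pi\sqrt{2m}}$.*

② *If $s$ is exact and $v_s\le v_{\rm G}$ on $[0,1]$, then $v_s=v_{\rm G}$.*

③ *Every exact $s$ has $v_s(\frac12)\ge\frac14-\frac1{\sqrt{2m}}-\frac1{2m}$.*

④ *Every polar $s$ has $v_s(\frac12)\ge\frac14-\frac3{2m}$. Moreover, $v_{s^{\rm pol}}(1)\ge c_m(m/3)^{m/2}-1\sim(\pi e/6)^{m/2}/\sqrt{\pi m}$.*

The proof is in Appendix A.3.

**Remark 4.** Testing whether a uniform point is dominated gives an estimator with worst-case variance $1/4$. For large $m$, the standard polar formula is exponentially worse than this, and no reweighting of its rays improves on $1/4$ by more than $O(1/m)$. Gaussian chains improve on it by order $1/\sqrt m$, which is the largest possible order.

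## 6 Conclusion, Limitation, and Future Work

An exact hypervolume objective for PSL amounts to a uniform covering of the objective box by random chains. Every such objective has Tchebycheff kinks, and removing them costs a bias of order $\min\{1,m^2/\kappa\}$. The exploding gradients and exponential constants of the polar formulas disappear with a different choice of chains.

**Limitation and future works.** We report no experiments. Theorem 4 concerns optimal values, and a biased objective can still have good maximizers. Theorem 2 determines the link and the law of a level set, but not how different levels are coupled. The coefficient of $m^{-1/2}$ in the least worst-case variance is determined only up to a factor $\pi$. Finally, Theorems 3 and 5 favor different chains, and the best tradeoff between Lipschitz constant and variance remains open.

## A Proofs

### A.1 Proof of Theorem 2

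We use two classical facts.

- **Bernstein's theorem** [15, VII.2]. A continuous function on $[0,1]$ whose finite differences of every order $n\ge0$ are nonnegative is a power series with nonnegative coefficients.
- **Choquet's uniqueness theorem** [9, Chapter 1]. The law of a random closed subset of $Q$ is determined by its probabilities of meeting compact sets.

**Necessity.** As before, $\psi(p)=\mathbb Eg_1(p)$ is continuous, with $\psi(0)=0$ and $\psi(1)=1$. Fix $n\ge1$ and a compact interval $J\subset(0,1)$. Choose $\eta>0$ so small that the heights $h_j=p+\eta(\frac{n+1}2-j)$, $0\le j\le n$, lie in $(0,1)$ for every $p\in J$.

For $0<\delta<\eta/n$ and $1\le j\le n$, define
$$b_j=(j/n,\,h_j,\,1,\dots,1),\qquad a_j=b_j+n\delta e_2.$$
The staircase $B=\{b_1,\dots,b_n\}$ has hypervolume $p$. Adding $a_j$ raises only its $j$-th step and adds volume $\delta$. So adding any $k$ of the points $a_j$ gives hypervolume $p+k\delta$. By (1) and inclusion–exclusion,
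$$0\le\nu\big(U\cap B=\emptyset,\ a_1,\dots,a_n\in U\big)=\sum_{k=0}^n(-1)^k\binom nk\big(1-\psi(p+k\delta)\big).$$

Thus $\phi(x)=1-\psi(1-x)\ge0$ has nonnegative $n$-th differences for all small steps, locally uniformly in $(0,1)$. For an integer $\ell\ge1$, an $n$-th difference with step $\ell\delta$ is a sum of translates of $n$-th differences with step $\delta$. This removes the restriction on the step, and continuity extends the inequalities to $[0,1]$.

Bernstein's theorem gives $\phi(x)=\sum_k\alpha_kx^k$ with $\alpha_k\ge0$. Since $\phi(0)=0$ and $\phi(1)=1$, we obtain (5). Moreover,
$$\nu(U\cap A=\emptyset)=\sum_k\alpha_k(1-\mathcal H(A))^k.$$
The right side is the probability that $\bigcup_{j\le K}[Z^{(j)},\mathbf 1]$ misses $A$. Choquet's theorem identifies the two laws.

**Sufficiency.** Draw $K$ with law $\alpha$. Given $K=k$, take the Gaussian scalarization (4) in dimension $mk$, written as $\min_{i\le m,\,j\le k}g_{ij}(y_{ij})$. Define on $Q$
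$$s(y)=\max_{j\le k}\min_{i\le m}g_{ij}(y_i).$$
This function is continuous and nondecreasing, with $s(\mathbf 0)=0$ and $s(\mathbf 1)=1$. Its level set at $t$ is the union of $k$ upper boxes, with corners $(q_{1j},\dots,q_{mj})$, where $q_{ij}=\min\{a:g_{ij}(a)\ge t\}$. By the proof of ③⇒④ in dimension $mk$, the array $(q_{ij})$ is uniform on $[0,1]^{mk}$ when $t$ is uniform on $(0,1)$. The corners are therefore independent and uniform, and (1) gives the link (5). □

### A.2 Proof of Theorem 4

**Upper bound.** The zero function has bias $1$. For the other bound we apply Nesterov's smoothing [16] to (3). With $\Delta$ the probability simplex, let
$$\chi(x)=\min_{p\in\Delta}\Big(\langle p,x\rangle+\frac\tau2\|p\|_2^2\Big),\qquad \zeta(t)=\max_{0\le a\le1}\Big(at-\frac\tau2a^2\Big).$$
Both functions are $1$-Lipschitz and have $1/\tau$-Lipschitz gradients. Also $0\le\chi(x)-\min_ix_i\le\tau/2$ and $0\le t_+-\zeta(t)\le\tau/2$. Hence $m\,\zeta(\chi(y-u))$ is $2m/\tau$-smooth and differs from $s^{\rm par}$ by at most $m\tau/2$. Take $\tau=2m/\kappa$.

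**Lower bound.** Let $s$ be $\kappa$-smooth, and let $\delta$ be its largest bias on polytopes. We may assume $\delta\le10^{-3}$. Put $\kappa'=\kappa/m^2$.

*Step 1: reduction to a square.* Split the coordinates into sets $I_1,I_2$ of sizes $k_1=\lfloor m/2\rfloor$ and $k_2=\lceil m/2\rceil$. Put $b=(1-1/m)\mathbf 1$ and
$$T_j(y)=m\sum_{i\in I_j}(y_i-b_i)_+,\qquad j=1,2.$$
For $w\in[0,1]^2$, define
$$F(w)=\max\{s(y):y\succeq b,\ T(y)\preceq w\}=\max_{p^1,p^2}\ s\Big(b+\frac{w_1p^1+w_2p^2}m\Big).$$
Here $p^j$ ranges over nonnegative vectors supported on $I_j$ with sum at most $1$. All these points lie in $Q$, and $F$ is continuous and nondecreasing.

Keep the maximizing $p^1,p^2$ for $w$ fixed, and move $w$ by $\pm h(1,-1)$. The argument of $s$ moves by opposite vectors of squared length at most $2h^2/m^2$. The linear term in Taylor's formula is nonnegative for one of them. Thus, whenever both new points are in the square,
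$$\max_\pm F\big(w\pm h(1,-1)\big)\ge F(w)-\kappa'h^2.\tag{7}$$

Let $C\subseteq[0,1]^2$ be a downward closed convex polygon. The set $\{y\succeq b:T(y)\in C\}$ is a polytope, and its dominated region is $\{z\in Q:T(z)\in C\}$. With $X=T(Z)$, we obtain
$$\Big|\mathbb E\max_CF-\Pr(X\in C)\Big|\le\delta.\tag{8}$$
The variables $X_1,X_2$ are independent. Each $X_j$ is a sum of $\mathrm{Bin}(k_j,1/m)$ independent uniform variables on $[0,1]$. Its density on $(0,1]$ therefore lies between $\frac{k_j}m(1-\frac1m)^{k_j-1}$ and $1$.

*Step 2: the defect is small.* In the rest of this proof, $\nu$ is $\Pr\otimes\,dt$ on $\{F(0,0)<t<F(1,1)\}$. For $t\le F(1,1)$, put $U=\{F\ge t\}$ and
$$q_j(t)=\min_Uw_j,\qquad \sigma(t)=\min_U(w_1+w_2),\qquad R=q_1+q_2,\qquad d=\sigma-R\ge0.$$
By (8), the quantity $\nu(U\cap C=\emptyset)=\mathbb E[F(1,1)-\max_CF]$ is within $2\delta$ of $\Pr(X\in[0,1]^2\setminus C)$.

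Apply this to $C=\{w_j\le a\}$ and integrate over $a\in[0,1]$. Do the same for $C=\{w_1+w_2\le a\}$ with $a\in[0,2]$. Writing $x_j=\mathbb E[X_j;\,X\in[0,1]^2]$, we get $\int q_j\,d\nu\ge x_j-2\delta$ and $\int\sigma\,d\nu\le x_1+x_2+4\delta$. Hence
$$\int d\;d\nu\le8\delta.\tag{9}$$

*Step 3: many corners are interior.* Let $a=1/100$ and $\mathcal G=\{q\in(a,1-a]^2\}$. Monotonicity and (8) give
$$\begin{aligned}\nu(q_1>a,\ q_2>a)&=\mathbb E\big[F(1,1)-\max\{F(a,1),F(1,a)\}\big]\\&\ge\mathbb E\big[F(1,1)-F(a,1)-F(1,a)+F(a,a)\big]\\&\ge\Pr\big(X\in(a,1]^2\big)-4\delta.\end{aligned}$$
The last probability is at least
$$(1-a)^2\,\frac{k_1k_2}{m^2}\Big(1-\frac1m\Big)^{m-2}\ge0.99^2\cdot\frac2{9e}>0.08.$$
Also $\nu(q_j>1-a)\le a+2\delta$ for each $j$. Therefore $\nu(\mathcal G)\ge0.06-8\delta\ge1/20$.

*Step 4: smoothness creates defect.* We claim that on $\mathcal G$, for $0<h\le a/2$,
$$h\le d(t)+R(t)-R(t-\kappa'h^2).\tag{10}$$
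Since $R$ is nondecreasing, we may assume $d(t)<h$. Let $z\in U$ attain $\sigma(t)$. Then $q_j\le z_j\le q_j+d$, so both points $z\pm h(1,-1)$ lie in the square. By (7), one of them has value at least $t-\kappa'h^2$. If $j$ is its lowered coordinate, then
$$q_j(t-\kappa'h^2)\le z_j-h\le q_j(t)+d(t)-h.$$
The other coordinate of $q$ is nondecreasing in $t$, and (10) follows.

Since $0\le R\le2$, the integral of $R(t)-R(t-\epsilon)$ over $F(0,0)<t<F(1,1)$ is at most $2\epsilon$. The right side of (10) is nonnegative everywhere. Integrating (10) over $\mathcal G$ and using (9) thus gives
$$h/20\le8\delta+2\kappa'h^2.$$
Take $h=\frac1{200}\min\{1,1/\kappa'\}$. Then $2\kappa'h^2\le h/100$, so $\delta\ge h/200$. □

### A.3 Proof of Theorem 5

The lower bounds rest on a limit to how far two points of one chain can be apart.

**Lemma 2.** *Let $\mu$ be a random probability measure on a chain, with $\mathbb E\mu=\Lambda$. Given $\mu$, draw $Y,Y'$ independently from it. Let $Z,Z'$ be independent and uniform on $Q$. For every nondecreasing integrable $\phi$ on $(0,1)$,*
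$$\sum_i\mathbb E|\phi(Y_i)-\phi(Y_i')|\le\mathbb E\Big|\sum_i\phi(Z_i)-\sum_i\phi(Z_i')\Big|.\tag{11}$$
*Equality holds for the Gaussian chains with $\phi=\Phi^{-1}$.*

*Proof.* The points $Y,Y'$ are comparable, so the left side equals $\mathbb E|\sum_i\phi(Y_i)-\sum_i\phi(Y_i')|$. This is $2\int\mathbb E[F_\mu(t)(1-F_\mu(t))]\,dt$, where $F_\mu$ is the conditional distribution function of $\sum_i\phi(Y_i)$. By concavity, replacing $F_\mu$ with its mean can only increase the integral, and doing so gives the right side. For the Gaussian chains the sum is $m\bar G$, which is independent of $\mu$, so $F_\mu$ is deterministic. □

**Proof of ①.** For $p\in\{0,1\}$ both sides of (6) vanish. Let $\mathcal H(A)=p\in(0,1)$. Then $S(A)=\Phi(\eta(G))$, where
$$\eta(G)=\sqrt m\,\sup_{y\in A}\min_i\big(\Phi^{-1}(y_i)-G_i+\bar G\big).$$
This is finite, because the compact set $A$ omits $\mathbf 1$ and contains a point with positive coordinates. Each map $G\mapsto\sqrt m(\bar G-G_i)$ is $\sqrt{m-1}$-Lipschitz, and hence so is $\eta$.

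The Gaussian isoperimetric inequality of Sudakov–Tsirelson and Borell [17] states that the $\epsilon$-neighborhood of a set of standard Gaussian measure at least $\Phi(x)$ has measure at least $\Phi(x+\epsilon)$. Apply it to the sublevel sets of $\eta$. It shows that the nondecreasing function
$$T(x)=\inf\{t:\Pr(\eta\le t)\ge\Phi(x)\}$$
is $\sqrt{m-1}$-Lipschitz. If $\xi$ is standard normal, then $S(A)$ has the law of $\Phi(T(\xi))$.

For $A_0=\{(p,1,\dots,1)\}$, the corresponding function is $T_0(x)=\sqrt m\,\Phi^{-1}(p)+\sqrt{m-1}\,x$. The difference $T_0-T$ is continuous and nondecreasing. Since $\Phi(T_0(\xi))$ and $\Phi(T(\xi))$ both have mean $p$, it vanishes at some $x_0$. Each of
$$\Phi(T_0(x))-\Phi(T(x)),\qquad\Phi(T_0(x))+\Phi(T(x))-2\Phi(T(x_0))$$
is nonpositive for $x\le x_0$ and nonnegative for $x\ge x_0$. Taking the mean of their product at $x=\xi$ gives $\mathbb ES(A)^2\le\mathbb ES(A_0)^2$.

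Finally, $\mathbb ES(A_0)^2=\Pr(G_1\le x,\ G_1'\le x)$, where $x=\Phi^{-1}(p)$ and $G'$ is obtained from $G$ by resampling $\bar G$. These two standard normal variables have correlation $1-1/m$. The derivative of a bivariate normal distribution function in its correlation is its density. Integrating from correlation $0$ gives (6). The maximum is at $p=1/2$, and the stated bound follows from $\arccos(1-1/m)\ge\sqrt{2/m}$.

**Proof of ②.** The conditions $v_s(0)=v_s(1)=0$ give $s(\mathbf 0)=0$ and $s(\mathbf 1)=1$ a.s. So the measure $\mu$ of Theorem 1 is a probability measure. Put
$$w_s(p)=\frac1m\sum_i\mathbb E\big[g_i(p)(1-g_i(p))\big]=p(1-p)-\frac1m\sum_i\operatorname{Var}g_i(p).$$
Let $w_{\rm G}$ be the same function for $s^{\rm G}$. By the hypothesis and the proof of ①,
$$w_s(p)\ge p(1-p)-v_s(p)\ge p(1-p)-v_{\rm G}(p)=w_{\rm G}(p).\tag{12}$$
For $\phi=\Phi^{-1}$, the left side of (11) is $2m\int_{\mathbb R}w_s(\Phi(t))\,dt$. Lemma 2 therefore gives $\int w_s\circ\Phi\le\int w_{\rm G}\circ\Phi<\infty$. Both integrands are continuous, so equality holds throughout (12).

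**Proof of ③.** Let $\mu$ be the measure of $s-s(\mathbf 0)$, and let $M=\mu(Q)$. Since $\mathbb EM=1$, the formula $\widetilde{\mathbb E}[\,\cdot\,]=\mathbb E[M\,\cdot\,]$ defines an expectation. Under it, $\mu/M$ satisfies the hypotheses of Lemma 2.

On $\{M>0\}$, put $\gamma_i=\mu(z_i\le\frac12)/M$, let $\bar\gamma$ be the average of the $\gamma_i$, and define
$$D=\frac1m\sum_i\gamma_i(1-\gamma_i),\qquad W=\frac1m\sum_i(\gamma_i-\bar\gamma)^2=\bar\gamma(1-\bar\gamma)-D\le\frac14.$$
Set these quantities to zero when $M=0$.

The box $\{z_i\le\frac12\}$ has hypervolume $\frac12$ and scalarized value $s(\mathbf 0)+M\gamma_i$. Average its variance over $i$, and use $\sqrt W\ge2W$:
$$v_s(\tfrac12)\ge\mathbb E\,\frac1m\sum_i\big(s(\mathbf 0)+M\gamma_i-\tfrac12\big)^2\ge\mathbb E[M^2W]\ge\big(\widetilde{\mathbb E}\sqrt W\big)^2\ge4\big(\widetilde{\mathbb E}W\big)^2\ge2\,\widetilde{\mathbb E}W-\tfrac14.$$
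Under $\widetilde{\mathbb E}$, the variable $\bar\gamma$ is a conditional expectation of a variable with law $\mathrm{Bin}(m,\frac12)/m$. It has mean $\frac12$ and variance at most $\frac1{4m}$. Hence
$$v_s(\tfrac12)\ge\frac14-\frac1{2m}-2\,\widetilde{\mathbb E}D.\tag{13}$$
Apply Lemma 2 to the indicator of $(\frac12,1)$. By Cauchy–Schwarz, it gives $2m\,\widetilde{\mathbb E}D\le\sqrt{m/2}$. This proves ③.

**Proof of ④.** Reflecting $\mu$ does not change $D$, so let the pole be $\mathbf 0$. Scale the direction so that $\|\lambda\|_\infty=1$. If $\lambda_i\le\frac12$, then $\gamma_i=1$. Therefore
$$\widetilde{\mathbb E}[\gamma_i(1-\gamma_i)]\le\widetilde{\mathbb E}\big[\gamma_i;\ \lambda_i>\tfrac12\big]=\Pr\Big(\tfrac12\max_{j\ne i}Z_j<Z_i\le\tfrac12\Big)=\frac1{2m}.$$
Substituting in (13) gives the first claim.

For $s^{\rm pol}$, we have $S(\{\mathbf 1\})=M=c_m(\|z\|_2/\|z\|_\infty)^m$ for $\mu$-almost every $z$. By Jensen's inequality,
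$$\mathbb EM^2=\mathbb E\int M\,d\mu=c_m\,\mathbb E\frac{\|Z\|_2^m}{\|Z\|_\infty^m}\ge c_m\big(\mathbb E\|Z\|_2^2\big)^{m/2}=c_m(m/3)^{m/2}.$$
Subtracting $(\mathbb EM)^2=1$ gives the bound, and Stirling's formula gives its asymptotic form. □
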